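\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\law}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{A Backlog Lyapunov Analysis of Sub-quadratic and Sub-linear SGD:\\ Sharp Wasserstein Rates and Applications to Robust Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast constant stepsize stochastic gradient descent (SGD) converges in distribution when the objective is strongly convex near its minimizer and grows like $\|\theta\|^k$ far from it. Zhang, Huo, Chen and Xie proved geometric convergence in the Wasserstein-1 distance for $1\le k<2$ and noise with a $\psi_{2-k}$ tail, and asked what happens for $k<1$. We treat every $k\in[0,2)$, where $k=0$ stands for logarithmic growth, and we allow any sub-Weibull noise or noise with finitely many moments. Let $\alpha$ be the stepsize and $t=\alpha n$. For $k>0$ and $\psi_q$ noise with $q\le\min\{1,2-k\}$, the worst-case distance to stationarity after $n$ steps is
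\[
\exp\Big(-\Theta\big(\min\{t,\ t^{k/(2-k)}/\alpha,\ t^{q/(2-k)}/\alpha^q\}\big)\Big),
\]
and a logarithmic variant holds for $k=0$. Under $p>3-k$ moments, the distance is at most a geometric term plus a term of order $\alpha^{p-1}t^{-(p+k-3)/(2-k)}$, and this order is attained. In particular, geometric convergence holds over the whole class exactly in the regime studied before, where we obtain the optimal constant in the exponent. No minorization or global convexity is needed. We also prove a central limit theorem from every initial point and a bias expansion under polynomial moments, and apply the results to online regression with redescending losses.
\end{abstract}

\section{Introduction}

Robust statistical methods limit the influence of outliers by using losses that grow slowly. The Huber loss grows linearly. Redescending losses grow more slowly still: the family of Barron \cite{barron} contains losses with tail $|u|^k$ for every $k\in(0,1)$, as well as the Cauchy loss $\frac12\log(1+u^2)$. For streaming data, such objectives are minimized by stochastic gradient descent (SGD),
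\begin{equation}\label{eq:sgd}
\theta_{n+1}=\theta_n-\alpha\big(\nabla f(\theta_n)+w_n(\theta_n)\big).
\end{equation}
Here $f:\R^d\to\R$ is the population objective, $\alpha>0$ is a constant stepsize, and the $w_n(\cdot)$ are independent copies of a centered random field $w(\cdot)$. The iterates form a Markov chain. Inference and bias correction for SGD rest on its convergence to a stationary distribution.

Zhang, Huo, Chen and Xie \cite{ZHCX} studied this chain for locally strongly convex $f$ with tail exponent $k\in[1,2)$. For noise in the Orlicz class $\psi_{2-k}$, their Theorem~3 gives convergence in the Wasserstein-1 distance $W_1$ at rate $(1-c\alpha)^n$. A central limit theorem and a bias expansion follow from it. Their Lyapunov function does not extend to $k<1$, and they pose this sub-linear regime as an open problem. Their theorem also does not cover heavier noise, and it comes with no lower bound. Table~\ref{tab} lists the closest results.

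\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
 & Objective & Noise & Convergence\\
\midrule
\cite{DDB} & strongly convex & finite moments & geometric\\
\cite{QBG} & scalar example, $k\in[1,2)$ & additive, $p\le2$ moments & $n^{-(p+k-3)/(2-k)}$\\
\cite{ZHCX} & $k\in[1,2)$ & $\psi_{2-k}$ & geometric\\
\cite{ZMM} & convex, $k\in[1,2]$ & exponential moment if $k<2$ & geometric\\
\cite{brown} & convex, bounded gradient & additive, all moments & any polynomial, in $L^2$\\
\midrule
This work & $k\in[0,2)$ & $\psi_q$, any $q$ & $e^{-\Theta(\min\{t,\Phi_\alpha(t)\})}$\\
This work & $k\in[0,2)$ & $p>3-k$ moments & $e^{-ct}+\alpha^{p-1}t^{-(p+k-3)/(2-k)}$\\
\bottomrule
\end{tabular}
\caption{Convergence of constant stepsize SGD to stationarity without minorization. Here $t=\alpha n$, and $\Phi_\alpha$ is defined in \eqref{eq:Phi}. The last two rows have matching lower bounds.}\label{tab}
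\end{table}

Our contributions are the following.
\begin{itemize}
\item \textbf{A Lyapunov Function with a Backlog.} For $k<1$ the update can pull two iterates apart throughout a long excursion. We attach to the chain a queue that records the time spent outside the contracting region. One scalar process then controls both the position of the iterate and the loss of contraction (Section~\ref{sec:lyap}).
\item \textbf{Weak Convergence for All $k\in[0,2)$.} Theorem~\ref{thm:main} gives a unique stationary distribution and rates that are explicit in both $\alpha$ and $n$. Up to a constant factor it contains \cite[Theorem~3]{ZHCX}, and it raises the exponent there to any value below the local contraction constant.
\item \textbf{Matching Lower Bounds.} Theorem~\ref{thm:lower} shows that the rates are sharp jointly in $\alpha$ and $n$. Theorem~\ref{thm:every} shows that, under nondegenerate sub-exponential noise, no sub-linear instance converges geometrically and no stationary distribution exists for $k<0$.
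\item \textbf{Inference and Robust Regression.} The central limit theorem and the bias expansion hold for all $k\in[0,2)$ under polynomial moments (Theorem~\ref{thm:clt}). Section~\ref{sec:app} verifies the assumptions for online regression with redescending losses.
\end{itemize}

\subsection{Additional Related Work}

\paragraph{Stochastic Gradient Descent.}
Dieuleveut, Durmus and Bach \cite{DDB} developed the Markov chain analysis of strongly convex SGD, including the bias formula that we extend. Qu, Blanchet and Glynn \cite[Section~6]{QBG} obtained the polynomial exponent $(p+k-3)/(2-k)$ for the scalar example \eqref{eq:model} below, with $k\ge1$ and $p\le2$. They also proved a polynomial rate for an expansive scalar Langevin chain with $k=1/2$ \cite[Section~5]{QBG}. Zhang, Mao and Mukherjee \cite{ZMM} proved geometric convergence for convex objectives with $k\ge1$. They allow flat minima and Markovian noise whose scale grows with the iterate, which we do not consider. Brown \cite[Proposition~9]{brown} obtained polynomial rates of every order for convex objectives with bounded gradient, and suggested that faster rates should hold under further assumptions.

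\paragraph{Markov Chain Studies.}
For irreducible nonlinear autoregressions, stretched exponential upper bounds in total variation with exponent $\min\{k,q\}/(2-k)$ go back to Douc, Fort, Moulines and Soulier \cite{DFMS}; see also \cite{MS}. These results concern a fixed kernel and use minorization, which typically fails for SGD on discrete data. The subgeometric Wasserstein theorems of \cite{butkovsky,DFM} require a bounded metric in which the kernel never expands. The drift and contraction theorem of \cite{QH}, used in \cite{ZHCX}, allows expansion but needs a geometric drift. Lower bounds obtained by comparing transient and stationary tails appear in \cite{hairer,BM}, and we use that principle for Theorem~\ref{thm:every}.

\section{Preliminaries}

We work under the following conditions on the objective.

\begin{assumption}[Smoothness]\label{a:smooth}
The gradient $\nabla f$ is $L$-Lipschitz.
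\end{assumption}

\begin{assumption}[Local Curvature and Tail Growth]\label{a:tail}
There are a point $\theta^*$ with $\nabla f(\theta^*)=0$, constants $\mu,a,b,\Delta>0$ and an exponent $k\in[0,2)$ such that:
\begin{enumerate}
\item if $\|\theta-\theta^*\|\le\Delta$, then $\langle\theta-\theta^*,\nabla f(\theta)\rangle\ge\mu\|\theta-\theta^*\|^2$;
\item if $\|\theta-\theta^*\|>\Delta$, then $\langle\theta-\theta^*,\nabla f(\theta)\rangle\ge\max\{b\|\theta-\theta^*\|^k,\ \|\nabla f(\theta)\|^2/a\}$.
\end{enumerate}
\end{assumption}

This is weaker than \cite[Assumption~2]{ZHCX} even when $k\ge1$. That assumption asks for $\|\nabla f(\theta)\|\le a_0\|\theta-\theta^*\|^{k-1}$ outside the ball, which gives ours with $a=a_0^2\Delta^{k-2}/b$.

\begin{assumption}[Noise Tail]\label{a:noise}
For some $K>0$, one of the following holds.
\begin{itemize}
\item[$(\psi_q)$] $\sup_\theta\E\exp\big((\|w(\theta)\|/K)^q\big)\le2$, where $0<q\le\min\{1,2-k\}$.
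\item[$(L^p)$] $\sup_\theta\E\|w(\theta)\|^p\le K^p$, where $p>\max\{1,2-k\}$.
\end{itemize}
\end{assumption}

Condition $(\psi_q)$ implies $(L^p)$ for every $p$, with a different $K$. Noise with lighter tails satisfies $(\psi_q)$ with $q=\min\{1,2-k\}$. The setting of \cite{ZHCX} is $k\ge1$ and $q=2-k$.

Let $P$ be the transition kernel of \eqref{eq:sgd}. The last two conditions are Assumptions~4 and~5 of \cite{ZHCX}.

\begin{assumption}[Lipschitz Noise]\label{a:lip}
$W_1(\law(w(\theta)),\law(w(\theta')))\le c_w\|\theta-\theta'\|$ for all $\theta,\theta'$.
\end{assumption}

\begin{assumption}[Local Contraction]\label{a:contr}
There are $r,\bar\alpha>0$ such that $W_1(P(\theta,\cdot),P(\theta',\cdot))\le(1-\alpha r)\|\theta-\theta'\|$ whenever $\alpha\le\bar\alpha$ and both points lie within distance $\Delta$ of $\theta^*$.
\end{assumption}

\subsection{Notations}
We write $\law(\cdot)$ for a law and $x^+=\max\{x,0\}$. The distance $W_1$ between two laws is the infimum of $\E\|X-X'\|$ over their couplings. Throughout,
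\[
m=2-k,\qquad M=\max\{1,m\},\qquad t=\alpha n,\qquad t_0=1+\|\theta_0-\theta^*\|^{m}.
\]
We fix an arbitrary $r'\in(0,r)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $r'$ and on the constants in the assumptions. They do not depend on $\alpha$, $n$, $\theta_0$ or $d$. The phrase ``for small $\alpha$'' means for all $\alpha\le\alpha_0$, where $\alpha_0\le1$ is such a constant. A real random variable is \emph{symmetric unimodal} if its law is a mixture of uniform laws on intervals $[-v,v]$, $v\ge0$. In the appendices we translate so that $\theta^*=0$.

\section{Challenges of Analyzing Sub-linear SGD and a Backlog Lyapunov Function}\label{sec:lyap}

The difficulties already appear in the scalar example of \cite{QBG,ZHCX}, extended to $k\in[0,2)$:
\begin{equation}\label{eq:model}
\theta_{n+1}=\theta_n-\alpha(f'(\theta_n)+w_n),\qquad
f'(\theta)=\begin{cases}\theta,&|\theta|\le1,\\ \operatorname{sign}(\theta)|\theta|^{k-1},&|\theta|>1.\end{cases}
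\end{equation}
With i.i.d.\ centered $w_n$, it satisfies Assumptions \ref{a:smooth}, \ref{a:tail}, \ref{a:lip} and \ref{a:contr} with $L=\mu=a=b=\Delta=r=1$.

\subsection{Limitations of Prior Work}

An iterate at distance $R$ needs about $R^m/\alpha$ steps to return. A Lyapunov function with geometric drift therefore grows like $\exp(c|\theta|^m)$, as in \cite{ZHCX}. If the noise is heavier than $\psi_m$, this function has infinite expectation after one step. If $k<1$, the second-order term in its drift, of relative size $\alpha^2|\theta|^{2-2k}$, eventually exceeds the first-order term, even for bounded noise.

A weaker drift condition is not enough by itself. For $k<1$ we have $f''<0$ outside $[-1,1]$, so nearby trajectories separate. In general, our assumptions allow their distance to grow by a factor $1+\alpha(L+c_w)$ at every step of an excursion. An exponential loss cannot be averaged against a subexponential tail for the excursion length.

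\subsection{A New Lyapunov Function}

We instead bound the probability that the chain spends more than a small fraction of its time outside the ball. Set
\[
\Lambda=L+c_w,\qquad \varepsilon=\frac{r-r'}{4(r+\Lambda)},\qquad \nu=\frac{mb}{4}\Big(\frac{\Delta^2}{1+\Delta^2}\Big)^{k/2}.
\]
Define the \emph{backlog} by the Lindley recursion
\begin{equation}\label{eq:Q}
Q_0=0,\qquad Q_{n+1}=\Big(Q_n+\nu\alpha\big(\one\{\|\theta_n-\theta^*\|>\Delta\}-\varepsilon\big)\Big)^+,
\end{equation}
and let
\begin{equation}\label{eq:Y}
U(\theta)=(1+\|\theta-\theta^*\|^2)^{m/2},\qquad Y_n=\big(U(\theta_n)+Q_n\big)^{1/M}.
\end{equation}
At infinity, $U$ is comparable to the logarithm of the Lyapunov function of \cite{ZHCX}. Outside the ball, $U$ falls faster on average than $Q$ rises. Inside the ball, $Q$ drains. Hence $Y_n$ drifts down whenever it is large. If $N_n$ counts the indices $j<n$ with $\|\theta_j-\theta^*\|>\Delta$, then
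\begin{equation}\label{eq:control}
\|\theta_n-\theta^*\|\le Y_n^{M/m},\qquad \nu(\alpha N_n-\varepsilon t)\le Q_n\le Y_n^M .
\end{equation}

\subsection{Pivot Results}

Let $\F_n$ be the history up to $\theta_n$, and let $\chi(v)=\min\{v,v^{m/M}\}$. Put $\gamma=\nu\varepsilon/(2M)$ and $y_1=((1+\Delta^2)^{m/2}+1)^{1/M}$. The next three results hold under Assumptions \ref{a:smooth}--\ref{a:noise} for small $\alpha$. The first reduces the problem to a scalar recursion.

\begin{lemma}\label{lem:scalar}
Let $F(y)=\max\{y-\gamma\alpha y^{1-M},\,y_1\}$. There are random variables $\eta_n$ such that
\[
Y_{n+1}\le F(Y_n)+\eta_n,\qquad \E[\eta_n\mid\F_n]=0,\qquad |\eta_n|\le\chi(\alpha\|w_n(\theta_n)\|)+C\alpha .
\]
\end{lemma}

\begin{proposition}\label{prop:light}
Under $(\psi_q)$, let $\beta=qM/m$ and $h(y)=\min\{\alpha^{-1}y^{1-M},\,\alpha^{-q}y^{\beta-1}\}$. There is a constant $\delta\in(0,1]$ such that $H(y)=\delta\int_0^yh(u)\,du$ satisfies
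\[
\E[e^{H(Y_{n+1})}\mid\F_n]\le(1-c\alpha Y_n^{-2})\,e^{H(Y_n)}+Ce^{H(y_1)} .
\]
\end{proposition}

\begin{proposition}\label{prop:heavy}
Under $(L^p)$, let $s=pM/m$. For every $y_*\ge y_1$, the function $\varphi(y)=((y-y_*)^+)^s$ satisfies
\[
\E[\varphi(Y_{n+1})\mid\F_n]\le\varphi(Y_n)-c\alpha Y_n^{s-M}\one\{Y_n\ge4y_*\}+C\alpha^py_*^s .
\]
\end{proposition}

Exponentials of concave functions are standard in subgeometric theory \cite{DFMS}. The two branches of $h$ are the costs of moving outward by many small steps and by one large step. Keeping both gives the correct dependence on $\alpha$. The proofs are in Appendices \ref{app:scalar}--\ref{app:heavy}.

\section{Main Results}

\subsection{Weak Convergence}

When the stationary distribution $\pi_\alpha$ exists, write $D_n(\theta_0)=W_1(\law(\theta_n),\pi_\alpha)$ for the chain started at $\theta_0$. For $t\ge1$, define
\begin{equation}\label{eq:Phi}
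\Phi_\alpha(t)=\begin{cases}
\min\big\{\alpha^{-1}t^{k/(2-k)},\ \alpha^{-q}t^{q/(2-k)}\big\},&0<k<2,\\[2pt]
\alpha^{-1}\log\big(1+\alpha^{1-q}t^{q/2}\big),&k=0.
\end{cases}
\end{equation}

\begin{theorem}[Weak Convergence]\label{thm:main}
Let Assumptions \ref{a:smooth}--\ref{a:contr} hold with $k\in[0,2)$, and let $r'\in(0,r)$. For small $\alpha$, the chain \eqref{eq:sgd} has a unique stationary distribution $\pi_\alpha$, and $\law(\theta_n)\Rightarrow\pi_\alpha$ for every $\theta_0$. Moreover:
\begin{enumerate}
\item Under $(\psi_q)$, for $t\ge Ct_0$ if $k>0$, and for $t\ge(2t_0)^C$ if $k=0$,
\[
D_n(\theta_0)\le e^{-r't}D_0(\theta_0)+\exp\big(-c\,\Phi_\alpha(t)\big).
\]
\item Under $(L^p)$ with $p>3-k$, for $t\ge Ct_0$,
\[
D_n(\theta_0)\le e^{-r't}D_0(\theta_0)+C(1+\|\theta_0-\theta^*\|)^p\,\alpha^{p-1}\,t^{-\frac{p+k-3}{2-k}} .
\]
\end{enumerate}
In both cases $D_0(\theta_0)\le\|\theta_0-\theta^*\|+C$.
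\end{theorem}

The first term is the bound for a globally contractive chain. The second is the cost of rare long excursions. For example, take $k=1/2$ and sub-exponential noise. The bound decays geometrically until $t$ is of order $\alpha^{-3/2}$, and like $\exp(-ct^{1/3}/\alpha)$ afterwards. For $k=0$ and sub-exponential noise, the second term is $(1+\sqrt t)^{-c/\alpha}$. In the setting of \cite{ZHCX} it is negligible.

\begin{corollary}[Geometric Regime]\label{cor:geo}
If in addition $k\in[1,2)$ and $(\psi_{2-k})$ holds, then for small $\alpha$, all $\theta_0$ and all $n\ge0$,
\[
D_n(\theta_0)\le C(1+\|\theta_0-\theta^*\|)\exp\big(-r'(\alpha n-Ct_0)^+\big).
\]
\end{corollary}

Replacing $r'$ in this bound by a sufficiently small number gives $D_n(\theta_0)\le C\exp(\kappa\|\theta_0-\theta^*\|^{2-k})(1-c\alpha)^n$ for any prescribed $\kappa>0$, with $c$ and $C$ depending on $\kappa$. This is \cite[Theorem~3]{ZHCX} up to a constant factor. Theorem~\ref{thm:main} and Corollary~\ref{cor:geo} are proved in Appendix~\ref{app:main}.

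\subsection{Lower Bounds}

\begin{theorem}[Matching Lower Bounds]\label{thm:lower}
Consider the chain \eqref{eq:model} with $k\in[0,2)$.
\begin{enumerate}
\item Let $0<q\le\min\{1,2-k\}$, and let $w$ be symmetric with $\PP(|w|>u)=e^{-u^q}$. For small $\alpha$ and $t\ge1$,
\[
D_n(0)\ge\exp\big(-C\,\Phi_\alpha(t)\big),\qquad D_n(1)\ge(1-\alpha)^n .
\]
\item Let $p>3-k$. For each small $\alpha$ and each $n\ge1/\alpha$, there is a symmetric noise with $\E|w|^p\le1$ for which
\[
D_n(0)\ge c\,\alpha^{p-1}t^{-\frac{p+k-3}{2-k}} .
\]
The same inequality holds for all such $\alpha$ and $n$ with the fixed symmetric noise given by $\PP(|w|>u)=(1+u)^{-p}$, which has all moments of order below $p$.
\item Let $\alpha\in(0,1]$, and let $w$ be integrable and symmetric unimodal. If a stationary distribution with finite mean exists, then $\E|w|^{3-k}<\infty$. If $k<1$ and any stationary distribution exists, then $\E|w|^{2-k}<\infty$. If $k\ge1$ and the chain started at $0$ converges geometrically in $W_1$ to a stationary distribution, then $\E\exp(\lambda|w|^{2-k})<\infty$ for some $\lambda>0$.
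\end{enumerate}
\end{theorem}

Consider all instances that satisfy the assumptions with the same constants as the example in part (1), started within distance one of $\theta^*$. For small $\alpha$ and $t\ge C$, Theorems \ref{thm:main} and \ref{thm:lower} give
\[
\exp\big(-C\min\{t,\Phi_\alpha(t)\}\big)\le\sup D_n(\theta_0)\le\exp\big(-c\min\{t,\Phi_\alpha(t)\}\big).
\]
So the whole class converges geometrically if and only if $k\ge1$ and $q=2-k$. Since $r=1$ in the example, Theorem~\ref{thm:main} fails in the geometric regime for any $r'>r$. Part (3) shows that the moment thresholds $3-k$ and, for $k<1$, $2-k$ cannot be lowered.

For sub-linear objectives, slow convergence is not confined to one example.

\begin{theorem}[Every Nondegenerate Sub-linear Instance]\label{thm:every}
Let $k<1$ be real and $\alpha\in(0,1]$. Suppose that the noise satisfies $(\psi_1)$, and that for some $a',\rho>0$, all $\theta$ and all unit vectors $v$,
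\begin{equation}\label{eq:nondeg}
\|\nabla f(\theta)\|\le a'(1+\|\theta-\theta^*\|)^{k-1},\qquad \E\big[\langle v,\nabla f(\theta)+w(\theta)\rangle^+\big]\ge2\rho .
\end{equation}
If $k<0$, there is no stationary distribution. If $k\ge0$, let $\pi$ be stationary and $\theta_0$ arbitrary. There is $C'$, which may depend on $\alpha$ and $d$, such that for all large $n$,
\[
W_1(\law(\theta_n),\pi)\ge\exp(-C'n^{k/(2-k)})\ \text{ if }k>0,\qquad W_1(\law(\theta_n),\pi)\ge n^{-C'}\ \text{ if }k=0.
\]
\end{theorem}

The second condition in \eqref{eq:nondeg} holds, for example, for additive Gaussian noise of full rank. If the hypotheses of Theorem~\ref{thm:main} also hold and $0<k<1$, then $-\log D_n(\theta_0)=\Theta(n^{k/(2-k)})$ for every initial point. Both lower bound theorems are proved in Appendix~\ref{app:lower}.

\subsection{Moment Bounds, Central Limit Theorem and Bias Characterization}

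The statistical consequences of ergodicity survive the loss of the geometric rate. Let $\theta_\infty^{(\alpha)}\sim\pi_\alpha$ and $S(\theta)=\E[w(\theta)w(\theta)^\top]$.

\begin{theorem}\label{thm:clt}
Let Assumptions \ref{a:smooth}--\ref{a:contr} hold with $k\in[0,2)$ and $(L^p)$, and let $\alpha$ be small.
\begin{enumerate}
\item If $2\le\ell\le p+k-2$, then $\E\|\theta_\infty^{(\alpha)}-\theta^*\|^\ell\le C\alpha^{\ell/2}$.
\item If $p\ge6-2k$ and $g:\R^d\to\R$ is Lipschitz, there is $\sigma^2(g)<\infty$ such that, for every $\theta_0$,
\[
n^{-1/2}\sum_{j<n}\big(g(\theta_j)-\pi_\alpha(g)\big)\Rightarrow\mathcal N(0,\sigma^2(g)).
\]
\item Let $p>4-k$, and let $f$ be three times differentiable at $\theta^*$. Put $A=\nabla^2f(\theta^*)$, and let $\Sigma$ solve $A\Sigma+\Sigma A=S(\theta^*)$. Then, as $\alpha\to0$,
\[
\E[\theta_\infty^{(\alpha)}]=\theta^*-\tfrac{\alpha}{2}A^{-1}\nabla^3f(\theta^*)[\Sigma]+o(\alpha).
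\]
The remainder is $O(\alpha^{3/2})$ if $p\ge5-k$, $f$ is four times differentiable at $\theta^*$, and $\|S(\theta)-S(\theta^*)\|=O(\|\theta-\theta^*\|)$.
\end{enumerate}
\end{theorem}

The central limit theorem in \cite[Theorem~4]{ZHCX} requires $k\ge1$ and $\psi_{2-k}$ noise, and it is stated for $\pi_\alpha$-almost every initial point. Here six moments suffice for every $k$ and every initial point. The proof is in Appendix~\ref{app:clt}.

\section{Application to Online Robust Regression}\label{sec:app}

\subsection{Model Setup}
Let $(x_n,y_n)$ be independent samples from $y=x^\top\theta^*+\xi$. The variable $\xi$ combines error and corruption. We assume that it is symmetric unimodal and independent of $x$, and we impose no moment condition on it. For $k\in[0,1]$, let $l$ be the even loss with
\[
l(0)=0,\qquad l'(u)=u(1+u^2)^{k/2-1}.
\]
This is the pseudo-Huber loss for $k=1$ and the Cauchy loss for $k=0$. It is non-convex for $k<1$. The online update is
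\begin{equation}\label{eq:reg}
\theta_{n+1}=\theta_n+\alpha\,l'(y_n-x_n^\top\theta_n)\,x_n ,
\end{equation}
which is SGD for $f(\theta)=\E[l(y-x^\top\theta)-l(\xi)]$.

\subsection{Main Results for Online Robust Regression}

\begin{theorem}\label{thm:reg}
Suppose that $\E[xx^\top]$ is finite and positive definite. Then \eqref{eq:reg} satisfies Assumptions \ref{a:smooth}, \ref{a:tail}, \ref{a:lip} and \ref{a:contr} with tail exponent $k$. It satisfies $(\psi_q)$ if $\E\exp(\lambda\|x\|^q)<\infty$ for some $\lambda>0$ and $q\le1$. It satisfies $(L^p)$ if $\E\|x\|^p<\infty$ and $p>2$.
\end{theorem}

Theorems \ref{thm:main} and \ref{thm:clt} therefore apply. For example, online regression with the Cauchy loss has a unique stationary distribution when the covariates have more than two moments. Its averaged iterates are asymptotically normal around the stationary mean when the covariates have six moments. For the pseudo-Huber loss, four moments give asymptotic normality. The proof is in Appendix~\ref{app:reg}.

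\section{Conclusion}

We have determined the worst-case Wasserstein rate of constant stepsize SGD for all tail exponents $k\in[0,2)$, under sub-Weibull and polynomial noise. This answers the question of \cite{ZHCX} on sub-linear SGD for constant stepsizes. Weak convergence, asymptotic normality and the bias expansion persist, while geometric convergence does not. We have not identified the constant multiplying $\Phi_\alpha$, and we have not treated diminishing stepsizes or Markovian noise.

\appendix

\section{Proof of Lemma \ref{lem:scalar}}\label{app:scalar}

Write $T\theta=\theta-\alpha\nabla f(\theta)$. Let $\sigma=\min\{p,2\}$ under $(L^p)$ and $\sigma=2$ under $(\psi_q)$. Then $\sigma>1$ and $\sigma\in[M,2]$. We take $\alpha$ small enough that $\nu\alpha\le1$, and hence $\gamma\alpha\le1$.

\paragraph{Deterministic Step.} Assumptions \ref{a:smooth} and \ref{a:tail} give $\|\nabla f(\theta)\|^2\le\max\{a,L^2/\mu\}\langle\theta,\nabla f(\theta)\rangle$ for all $\theta$. So, for small $\alpha$,
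\begin{equation}\label{eq:T}
\|T\theta\|^2\le\|\theta\|^2-\alpha\langle\theta,\nabla f(\theta)\rangle\le\|\theta\|^2 .
\end{equation}
Since $x\mapsto x^{m/2}$ is concave and $k\ge0$,
\[
U(T\theta)\le U(\theta)-\tfrac{m}{2}\alpha(1+\|\theta\|^2)^{-k/2}\langle\theta,\nabla f(\theta)\rangle\le U(\theta)-2\nu\alpha\one\{\|\theta\|>\Delta\}.
\]

\paragraph{Noise Step.} Direct computation gives $\|\nabla^2U(x)\|\le2(1+\|x\|^2)^{(m-2)/2}$, so $\nabla U$ is Lipschitz. If $m\le1$, then also $\|\nabla U\|\le1$. If $m>1$, integrating the Hessian bound along a segment shows that $\nabla U$ is $(m-1)$-H\"older. In both cases,
\[
\|\nabla U(x)-\nabla U(x')\|\le C\min\{\|x-x'\|,\|x-x'\|^{M-1}\}\le C\|x-x'\|^{\sigma-1}.
\]
The noise is centered, so for small $\alpha$,
\[
\E\, U(T\theta-\alpha w(\theta))\le U(T\theta)+C\alpha^\sigma\le U(T\theta)+\nu\varepsilon\alpha/2.
\]

\paragraph{Drift.} Let $Z_n=U(\theta_n)+Q_n$. If $\|\theta_n\|>\Delta$, then $Q_{n+1}=Q_n+\nu\alpha(1-\varepsilon)$. If $\|\theta_n\|\le\Delta$ and $Q_n\ge\nu\varepsilon\alpha$, then $Q_{n+1}=Q_n-\nu\varepsilon\alpha$. In either case $\E[Z_{n+1}\mid\F_n]\le Z_n-\nu\varepsilon\alpha/2$. In the remaining case $Q_{n+1}=0$ and $\E[Z_{n+1}\mid\F_n]\le y_1^M$. By Jensen's inequality and the concavity of $z\mapsto z^{1/M}$, we get $\E[Y_{n+1}\mid\F_n]\le F(Y_n)$.

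\paragraph{Increments.} Put $\eta_n=Y_{n+1}-\E[Y_{n+1}\mid\F_n]$. The variable $\hat Y=(U(T\theta_n)+Q_{n+1})^{1/M}$ is $\F_n$-measurable. If $m\ge1$, then $(U(\theta)+Q)^{1/m}$ is the $\ell^m$ norm of the pair $(\sqrt{1+\|\theta\|^2},Q^{1/m})$, so it is $1$-Lipschitz in $\theta$. If $m<1$, then $|U(x)-U(x')|\le\min\{\|x-x'\|,\|x-x'\|^m\}$. Hence $|Y_{n+1}-\hat Y|\le\chi(\alpha\|w_n(\theta_n)\|)$. The right side has conditional mean at most $C\alpha$, which gives the bound on $\eta_n$. \qed

\section{Proof of Proposition \ref{prop:light}}\label{app:light}

Since $q\le\beta\le1$ and $1\le M\le2$, the function $h$ is nonincreasing and $yh(y)$ is nondecreasing. So $H$ is increasing, concave and subadditive, and
\begin{equation}\label{eq:Hfacts}
H(y)\le\tfrac{\delta}{\beta}\alpha^{-q}y^\beta,\qquad \alpha H'(y)\le\delta y^{1-M},\qquad yH'(y)\ge\delta\alpha^{-q}\ \text{ for }y\ge1 .
\end{equation}
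Write $\eta=\eta_n$. Since $\chi(v)^\beta\le v^q$, Lemma~\ref{lem:scalar} gives $H(|\eta|)\le\frac\delta\beta\|w_n(\theta_n)\|^q+C$. For $\delta\le\min\{1,\beta/(2K^q)\}$ it follows that
\[
\E[\eta^2e^{H(|\eta|)}\mid\F_n]\le C_1\alpha^2,
\]
where $C_1$ does not depend on $\delta$.

Let $y=Y_n$ and $x=F(y)$. Note that $x+\eta\ge Y_{n+1}\ge1$, and put $\zeta=H(x+\eta)-H(x)$. Concavity gives $\zeta\le H'(x)\eta$. If $\eta\le0$, use $e^u\le1+u+u^2/2$ at $u=H'(x)\eta$. If $\eta>0$, use $e^\zeta\le1+\zeta+\zeta^2e^\zeta/2$ and $0\le\zeta\le H(\eta)$. In both cases,
\[
e^\zeta\le1+H'(x)\eta+\tfrac12H'(x)^2\eta^2e^{H(|\eta|)} .
\]
Taking expectations,
\begin{equation}\label{eq:onestep}
\E[e^{H(Y_{n+1})}\mid\F_n]\le\exp\big(H(x)+\tfrac12C_1\alpha^2H'(x)^2\big).
\end{equation}
If $x=y_1$, the right side is at most $Ce^{H(y_1)}$ by \eqref{eq:Hfacts}.

Otherwise $x=y-\gamma\alpha y^{1-M}\ge y/2$, so $H'(x)\le2H'(y)$. Concavity gives $H(x)\le H(y)-\gamma\alpha y^{1-M}H'(y)$. Choose also $\delta\le\gamma/(4C_1)$. By \eqref{eq:Hfacts}, the exponent in \eqref{eq:onestep} is then at most
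\[
H(y)-(\gamma-2C_1\delta)\alpha y^{1-M}H'(y)\le H(y)-\tfrac12\gamma\delta\alpha y^{-2}.
\]
The claim follows from $e^{-u}\le1-u/2$ on $[0,1]$. \qed

\section{Proof of Proposition \ref{prop:heavy}}\label{app:heavy}

We use the following standard Taylor bound, valid for $s>1$ in any Euclidean space:
\begin{equation}\label{eq:taylor}
\|x+v\|^s\le\|x\|^s+s\|x\|^{s-2}\langle x,v\rangle+C_s\big(\|v\|^s+\one\{s>2\}\|x\|^{s-2}\|v\|^2\big).
\end{equation}
Let $y=Y_n$, $\eta=\eta_n$ and $u=(F(y)-y_*)^+$, so that $\varphi(Y_{n+1})\le|u+\eta|^s$. Since $\chi(v)^s\le v^p$ and $s\ge p$, we have $\E[|\eta|^s\mid\F_n]\le C\alpha^p$. If $s>2$, then $2m/M\le\sigma\le2$. In that case $\chi(v)^2\le v^\sigma$, so $\E[\eta^2\mid\F_n]\le C\alpha^\sigma$. Therefore
\begin{equation}\label{eq:heavy1}
\E[\varphi(Y_{n+1})\mid\F_n]\le u^s+C\alpha^p+C_2\one\{s>2\}\alpha^\sigma u^{s-2}.
\end{equation}
If $u=0$, then $y\le y_*+1<4y_*$ and the claim follows.

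If $u>0$, then $y-y_*=u+\gamma\alpha y^{1-M}$. Convexity gives
\begin{equation}\label{eq:heavy2}
u^s\le\varphi(y)-\gamma\alpha y^{1-M}u^{s-1}.
\end{equation}
We claim that, when $s>2$,
\begin{equation}\label{eq:heavy3}
C_2\alpha^\sigma u^{s-2}\le\tfrac12\gamma\alpha y^{1-M}u^{s-1}+C\alpha^py_*^s .
\end{equation}
Let $\kappa=6C_2\alpha^{\sigma-1}/\gamma$, which is at most one for small $\alpha$. If $u\ge\kappa y_*$, then $uy^{1-M}\ge u/(2y_*+u)\ge\kappa/3$, and the first term on the right suffices. If $u<\kappa y_*$, the left side is at most $C\alpha^{\sigma+(\sigma-1)(s-2)}y_*^s$. This exponent equals $s\ge p$ when $\sigma=2$, and it is at least $p$ when $\sigma=p$. This proves \eqref{eq:heavy3}.

Combine \eqref{eq:heavy1}--\eqref{eq:heavy3}, and note that $u\ge y/2$ when $y\ge4y_*$. \qed

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:geo}}\label{app:main}

\subsection{A Few Preliminary Facts}

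The first lemma uses the monotonicity argument of Loynes \cite{loynes}.

\begin{lemma}\label{lem:loynes}
Let $V,G:[1,\infty)\to[0,\infty)$, with $G$ nondecreasing. Suppose that $\E[V(Y_{n+1})\mid\F_n]\le V(Y_n)-G(Y_n)+B$ for all $n$ and all $\theta_0$. Then, for deterministic $\theta_0$,
\begin{equation}\label{eq:sum}
\E V(Y_n)+\sum_{j<n}\E G(Y_j)\le V(Y_0)+nB .
\end{equation}
If instead $\theta_0$ has a stationary distribution, then $\E G(Y_n)\le B$ for all $n\ge0$.
\end{lemma}

\begin{proof}
Summation gives \eqref{eq:sum}. In the stationary case, let $\tilde Y_n$ be built by \eqref{eq:Q}--\eqref{eq:Y} from the shifted path $(\theta_1,\theta_2,\dots)$, with zero initial backlog. The recursion \eqref{eq:Q} is monotone in its initial value, so $Y_{n+1}\ge\tilde Y_n$. Since $\tilde Y_n$ has the law of $Y_n$, the sequence $\E\min\{G(Y_n),\kappa\}$ is nondecreasing for each $\kappa>0$. By \eqref{eq:sum}, applied conditionally on $\theta_0$, the average of its first $N$ terms is at most $\E\min\{\kappa,V(Y_0)/N+B\}$. By dominated convergence as $N\to\infty$, every term is at most $B$. Now let $\kappa\to\infty$.
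\end{proof}

\begin{lemma}\label{lem:compare}
Under $(\psi_q)$, we have $c\,\Phi_\alpha(t)\le H(t^{1/M})\le C\,\Phi_\alpha(t)$ for all $t\ge1$.
\end{lemma}

\begin{proof}
If $k>0$, then $M<2$ and $\delta yh(y)\le H(y)\le Cyh(y)$. At $y=t^{1/M}$,
\[
yh(y)=\min\{\alpha^{-1}t^{(2-M)/M},\,\alpha^{-q}t^{q/m}\}.
\]
For $k\le1$ this is $\Phi_\alpha(t)$. For $k>1$, both this expression and $\Phi_\alpha(t)$ equal $\alpha^{-q}t^{q/m}$.

If $k=0$, let $J(y)=\alpha^{-1}\log(1+\alpha^{1-q}y^q)$. Then $J'(y)=q/(\alpha y+\alpha^qy^{1-q})$ lies between $qh(y)/2$ and $qh(y)$. Also $J(0)=0$ and $J(\sqrt t)=\Phi_\alpha(t)$.
\end{proof}

\subsection{Main Proof}

\paragraph{Existence.} We may assume $(L^p)$ here; under $(\psi_q)$ take $p=6$. Assumptions \ref{a:smooth} and \ref{a:lip} give
\begin{equation}\label{eq:expand}
W_1(P(\theta,\cdot),P(\theta',\cdot))\le(1+\alpha\Lambda)\|\theta-\theta'\|\quad\text{for all }\theta,\theta',
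\end{equation}
so $P$ is Feller. Since $p>m$, we have $s>M$. Proposition~\ref{prop:heavy}, \eqref{eq:sum} and \eqref{eq:control} then show that the measures $n^{-1}\sum_{j<n}\law(\theta_j)$ are tight. By the Krylov--Bogoliubov theorem, a stationary distribution exists.

Let $\pi$ be any stationary distribution and let $(\theta'_n)$ be a chain started from it. Primes denote the quantities attached to this chain. Lemma~\ref{lem:loynes} and Proposition~\ref{prop:heavy} with $y_*=y_1$ give
\begin{equation}\label{eq:statY}
\sup_n\E\big[(Y_n')^{s-M};\,Y_n'\ge4y_1\big]\le C\alpha^{p-1}.
\end{equation}
With $R_1=(4y_1)^{M/m}$, it follows from \eqref{eq:control} that
\begin{equation}\label{eq:statmom}
\E_\pi\big[\|\theta\|^{p-m};\,\|\theta\|>R_1\big]\le C\alpha^{p-1}.
\end{equation}
If $p>3-k=1+m$, then $\E_\pi\|\theta\|\le C$. This gives the bound on $D_0$.

\paragraph{Coupling.} Couple each transition of $(\theta_n,\theta_n')$ optimally for $W_1$. Optimal plans can be chosen measurably \cite[Corollary~5.22]{villani}, and each coordinate remains a Markov chain with kernel $P$. By Assumption~\ref{a:contr} and \eqref{eq:expand},
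\[
\|\theta_n-\theta_n'\|\exp\big(r\alpha n-\alpha(r+\Lambda)(N_n+N_n')\big)
\]
is a nonnegative supermartingale, conditionally on $\theta_0'$. As in \cite{rosenthal}, we split according to the number of good steps. Let
\[
z=(\nu\varepsilon t)^{1/M},\qquad \mathcal E=\{Y_n<z,\ Y_n'<z\}.
\]
On $\mathcal E$, \eqref{eq:control} gives $\alpha(N_n+N_n')\le4\varepsilon t$. By the choice of $\varepsilon$,
\begin{equation}\label{eq:good}
\E\big[\|\theta_n-\theta_n'\|\one_{\mathcal E}\mid\theta_0'\big]\le e^{-r't}\|\theta_0-\theta_0'\| .
\end{equation}
Off $\mathcal E$, we use $\|\theta_n-\theta_n'\|\le2\max\{Y_n,Y_n'\}^{M/m}$, where the maximum is at least $z$. Hence
\begin{equation}\label{eq:master}
\E\|\theta_n-\theta_n'\|\le e^{-r't}\,\E\|\theta_0-\theta_0'\|+2\E\big[Y_n^{M/m};\,Y_n\ge z\big]+2\E\big[(Y_n')^{M/m};\,Y_n'\ge z\big].
\end{equation}
From now on let $y_*=\max\{y_1,Y_0\}$. Then $y_*^M\le Ct_0$, and $z\ge4y_*$ once $t\ge Ct_0$.

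\paragraph{Uniqueness and Weak Convergence.} We have $\varphi(Y_0)=0$, and $\varphi(y)\ge(y/2)^s$ for $y\ge z$. Proposition~\ref{prop:heavy} and \eqref{eq:sum} give
\begin{equation}\label{eq:transY}
\E[Y_n^s;\,Y_n\ge z]\le Cn\alpha^py_*^s\le C(1+\|\theta_0\|)^p\alpha^{p-1}t .
\end{equation}
By \eqref{eq:statY} and \eqref{eq:transY}, $\PP(\mathcal E^c)=O(t^{1-p/m})$, which tends to zero. By \eqref{eq:good},
\[
\E\min\{1,\|\theta_n-\theta_n'\|\}\le\E\min\{1,e^{-r't}\|\theta_0-\theta_0'\|\}+\PP(\mathcal E^c)\to0 .
\]
So $\law(\theta_n)\Rightarrow\pi$. Since $\pi$ was an arbitrary stationary distribution, it is unique.

\paragraph{Part (2).} The condition $p>1+m$ means $s-M>M/m$. By \eqref{eq:statY} and \eqref{eq:transY}, the last two terms of \eqref{eq:master} sum to at most
\[
C(1+\|\theta_0\|)^p\alpha^{p-1}t\,z^{M/m-s}+C\alpha^{p-1}z^{M/m-s+M}\le C(1+\|\theta_0\|)^p\alpha^{p-1}t^{1+(1-p)/m}.
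\]
The last exponent equals $-(p+k-3)/(2-k)$, and $\E\|\theta_0-\theta_0'\|=D_0(\theta_0)$.

\paragraph{Part (1).} By \eqref{eq:Hfacts} and concavity,
\begin{equation}\label{eq:Hlog}
H(y)\ge\delta\alpha^{-q}(1+\log y)\quad\text{for }y\ge1.
\end{equation}
So, for small $\alpha$, we have $y^{2+M/m}\le e^{H(y)/2}$ on $[1,\infty)$. By \eqref{eq:Hfacts}, the function $G_0(y)=y^{-2}e^{H(y)}$ is also increasing there. For $y\ge z$ we obtain $y^{M/m}\le e^{-H(z)/2}G_0(y)$. Proposition~\ref{prop:light} and Lemma~\ref{lem:loynes} give
\[
\E G_0(Y_n)\le Cn\,e^{H(y_*)},\qquad \E G_0(Y_n')\le C\alpha^{-1}e^{H(y_1)} .
\]
Concavity gives $\min\{1,\lambda\}H(y)\le H(\lambda y)\le\max\{1,\lambda\}H(y)$ for $\lambda>0$. By Lemma~\ref{lem:compare}, the last two terms of \eqref{eq:master} therefore sum to at most
\begin{equation}\label{eq:lightrem}
\frac{Ct}{\alpha}\,e^{H(y_*)-H(z)/2}\le\frac{Ct}{\alpha}\exp\big(C_3\Phi_\alpha(t_0)-3c_3\Phi_\alpha(t)\big)
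\end{equation}
for constants $C_3\ge c_3>0$. By \eqref{eq:Hlog} and Lemma~\ref{lem:compare}, $\Phi_\alpha(t)\ge c\alpha^{-q}(1+\log t)$. Hence $Ct/\alpha\le e^{c_3\Phi_\alpha(t)}$ for small $\alpha$.

It remains to show that $\Phi_\alpha(t)\ge N\Phi_\alpha(t_0)$, where $N=C_3/c_3$. For $k>0$, we have $\Phi_\alpha(t)/\Phi_\alpha(t_0)\ge(t/t_0)^{\min\{k,q\}/m}$, so $t\ge Ct_0$ suffices. For $k=0$, put $x=\alpha^{1-q}\in(0,1]$. Convexity in $x$ gives
\[
(1+xt_0^{q/2})^N\le1+x(1+t_0^{q/2})^N\le1+x(2t_0)^N,
\]
so $t\ge(2t_0)^{2N/q}$ suffices. Thus \eqref{eq:lightrem} is at most $e^{-c_3\Phi_\alpha(t)}$. \qed

\subsection{Proof of Corollary \ref{cor:geo}}

Here $\Phi_\alpha(t)=\alpha^{-q}t$, so $c\,\Phi_\alpha(t)\ge r't$ for small $\alpha$. Theorem~\ref{thm:main} gives the claim for $t\ge Ct_0$. For $t\le Ct_0$, \eqref{eq:T} gives $\E\|\theta_n\|^2\le\|\theta_0\|^2+Cn\alpha^2\le C(1+\|\theta_0\|)^2$. Hence $D_n(\theta_0)\le\E\|\theta_n\|+\E_\pi\|\theta\|\le C(1+\|\theta_0\|)$. \qed

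\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:every}}\label{app:lower}

\subsection{A Few Preliminary Facts}

In this subsection $\alpha\in(0,1]$, $\sup_\theta\E\|w(\theta)\|<\infty$, and $\nabla f$ is locally bounded. We let $\pi$ be a stationary distribution and write $\bar\pi(R)=\pi(\|\theta\|>R)$ for $R\in\R$.

\begin{lemma}[Level Crossing]\label{lem:cross}
If $\theta_0\sim\pi$ and $R\ge0$, then
\[
\E\big[(\|\theta_1\|-R)^+;\,\|\theta_0\|\le R\big]\le\alpha\,\E\big[\|\nabla f(\theta_0)\|;\,\|\theta_0\|>R\big].
\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite. Let $X_i=(\|\theta_i\|-R)^+$. Then $X_1-X_0$ is integrable, and $X_0$ and $X_1$ have the same law. Truncating both at a level that tends to infinity shows, by dominated convergence, that $\E[X_1-X_0]=0$. On $\{\|\theta_0\|\le R\}$ we have $X_0=0$. On the complement, Jensen's inequality gives $\E[X_1\mid\theta_0]\ge(\|T\theta_0\|-R)^+\ge X_0-\alpha\|\nabla f(\theta_0)\|$.
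\end{proof}

\begin{lemma}\label{lem:tail}
Suppose that \eqref{eq:nondeg} holds with $k<1$. Then $\bar\pi(0)\ge c$, and for $0\le R_0\le R$,
\[
\bar\pi(R)\ge\bar\pi(R_0)\exp\Big(-C-\frac C\alpha\int_{R_0}^R(1+u)^{k-1}du\Big).
\]
The constants depend only on $a'$ and $\rho$.
\end{lemma}

\begin{proof}
Suppose that $R-\rho\alpha<\|\theta_0\|\le R$. Choose a unit vector $v$ with $\theta_0=-\|\theta_0\|v$. Then $\|\theta_1\|\ge-\langle v,\theta_1\rangle$, so
\[
(\|\theta_1\|-R)^+\ge\alpha\big(\langle v,\nabla f(\theta_0)+w_0(\theta_0)\rangle^+-\rho\big).
\]
The right side has conditional mean at least $\alpha\rho$. Lemma~\ref{lem:cross} now gives
\[
\bar\pi(R-\rho\alpha)\le\Big(1+\frac{a'}{\rho}(1+R)^{k-1}\Big)\bar\pi(R)\qquad\text{for all }R\ge0.
\]
Taking $R=0$ proves the first claim. For the second, apply this inequality at the levels $u_i=R_0+i\rho\alpha$, for $1\le i\le\lceil(R-R_0)/(\rho\alpha)\rceil$. Then use $1+x\le e^x$ and
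\[
\sum_i(1+u_i)^{k-1}\le1+\frac1{\rho\alpha}\int_{R_0}^R(1+u)^{k-1}du.\qedhere
\]
\end{proof}

The next lemma turns stationary tails into lower bounds for the chain started at the minimizer.

\begin{lemma}\label{lem:reduce}
Consider \eqref{eq:model} with symmetric unimodal noise, and suppose that $\E_\pi|\theta|<\infty$. Let $t\ge1$ and $R=\max\{2(8t)^{1/m},\,8\E_\pi|\theta|\}$. If $\theta_0=0$, then
\[
W_1(\law(\theta_n),\pi)\ge\max\big\{\bar\pi(R),\ n\,\E(\alpha|w|-R)^+\big\}.
\]
Also, $\bar\pi(u)\ge\PP(\alpha|w|>u)$ for all $u\ge0$.
\end{lemma}

\begin{proof}
The function $x\mapsto\PP(|x-\alpha w|>u)$ is even and nondecreasing in $|x|$. This is clear for uniform noise and passes to mixtures. With stationarity, it proves the last claim. Since $T$ is odd and nondecreasing, it also shows that $P$ preserves the class of nonnegative even functions that are nondecreasing in $|x|$. So $g_n(x)=\E[|\theta_n|\mid\theta_0=x]$ belongs to this class. Testing against $|\cdot|$,
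\begin{equation}\label{eq:mono}
W_1(\law(\theta_n),\pi)\ge\E_\pi|\theta|-g_n(0)=\int\big(g_n(x)-g_n(0)\big)\,\pi(dx),
\end{equation}
and the integrand is nonnegative. In particular, $g_n(0)\le\E_\pi|\theta|\le R/8$.

Fix $x>R$ and let $V(\theta)=\max\{|\theta|,x/2\}$. This function is convex, and $V(T\theta)\ge(1-\alpha(x/2)^{-m})V(\theta)$ for all $\theta$. For the chain started at $x$, Jensen's inequality gives
\[
\E V(\theta_n)\ge x\big(1-t(x/2)^{-m}\big)\ge7x/8.
\]
Hence $g_n(x)\ge3x/8$, and $g_n(x)-g_n(0)\ge x/4$. So \eqref{eq:mono} is at least $\frac14\E_\pi[|\theta|;|\theta|>R]$. This is at least $\bar\pi(R)$, because $R\ge4$.

Next, $x\mapsto\E(|x-\alpha w|-u)^+$ is even and convex, so it is smallest at $x=0$. Lemma~\ref{lem:cross} therefore gives
\begin{equation}\label{eq:jump}
(1-\bar\pi(u))\,\E(\alpha|w|-u)^+\le\alpha\,\E_\pi\big[|\theta|^{1-m};\,|\theta|>u\big]\qquad\text{for all }u\ge1.
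\end{equation}
This step does not use $\E_\pi|\theta|<\infty$. At $u=R$ we have $\bar\pi(R)\le1/8$ and $R^m\ge8\alpha n$. Hence $\E_\pi[|\theta|;|\theta|>R]\ge7n\,\E(\alpha|w|-R)^+$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

In parts (1) and (2) the noise is symmetric unimodal, and Theorem~\ref{thm:main} gives $\E_\pi|\theta|\le C$. So the radius in Lemma~\ref{lem:reduce} satisfies $R\le\bar R:=C_4t^{1/m}$. The constant $C_4\ge1$ is uniform over all noises with $\E|w|^p\le1$.

\paragraph{Part (1).} Lemma~\ref{lem:reduce} gives $D_n(0)\ge\bar\pi(\bar R)$ and $\bar\pi(u)\ge e^{-(u/\alpha)^q}$. For $k\ge1$ this is the claimed bound.

For $k<1$, condition \eqref{eq:nondeg} holds with $a'=2$ and $2\rho=\E(w-1)^+$, since $|f'|\le1$. If $0<k<1$, Lemma~\ref{lem:tail} with $R_0=0$ gives the second bound $\bar\pi(\bar R)\ge\exp(-C\bar R^k/\alpha)$. The better of the two bounds is the claim.

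If $k=0$, put $R_0=\alpha^{1-1/q}$. The function $J$ from Lemma~\ref{lem:compare} is then $J(y)=\alpha^{-1}\log(1+(y/R_0)^q)$. If $\bar R\le R_0$, then
\[
-\log\bar\pi(\bar R)\le\alpha^{-1}(\bar R/R_0)^q\le2J(\bar R).
\]
If $\bar R>R_0$, then $\bar\pi(R_0)\ge e^{-1/\alpha}$, and Lemma~\ref{lem:tail} gives
\[
-\log\bar\pi(\bar R)\le C\alpha^{-1}\big(1+\log(\bar R/R_0)\big)\le CJ(\bar R).
\]
By concavity, $J(\bar R)\le C_4J(\sqrt t)=C_4\Phi_\alpha(t)$.

For the second inequality, run two chains from $1$ and from $0$ with the same noise. Since $Tx-Tx'\ge(1-\alpha)(x-x')$ for $x\ge x'$, their difference is at least $(1-\alpha)^n$. By symmetry, the second chain has mean zero, and so does the unique stationary distribution. Hence $D_n(1)\ge(1-\alpha)^n$.

\paragraph{Part (2).} Let $v=4\bar R/\alpha$. Take $w$ uniform on $[-v,v]$ with probability $v^{-p}$, and zero otherwise. Then $\E|w|^p\le1$ and
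\[
\E(\alpha|w|-\bar R)^+\ge\tfrac12v^{-p}\bar R=c\,\alpha^p\bar R^{1-p}.
\]
For the fixed noise, $\E(\alpha|w|-\bar R)^+=\alpha\int_{\bar R/\alpha}^\infty(1+u)^{-p}du\ge c\,\alpha^p\bar R^{1-p}$ as well. In both cases Lemma~\ref{lem:reduce} gives $D_n(0)\ge c\,n\alpha^pt^{(1-p)/m}$, which is the claim.

\paragraph{Part (3).} Choose $u_0\ge1$ with $\bar\pi(u_0)\le1/2$. Let $j=1$, or let $j=0$ if $k<1$. Multiply \eqref{eq:jump} by $u^{j-k}$ and integrate over $u\ge u_0$:
\[
\E\int_{u_0}^\infty u^{j-k}(\alpha|w|-u)^+du\le\frac{2\alpha}{j+1-k}\,\E_\pi|\theta|^j .
\]
The inner integral is at least $c(\alpha|w|)^{j+2-k}$ when $\alpha|w|\ge4u_0$. This proves the two moment statements.

If the convergence is geometric, then $\pi$ has finite mean. For large $n$, Lemma~\ref{lem:reduce} shows that $\PP(\alpha|w|>2(8\alpha n)^{1/m}+1)$ decays geometrically in $n$. So $|w|^m$ has an exponential tail. \qed

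\subsection{Proof of Theorem \ref{thm:every}}

If $k<0$, Lemma~\ref{lem:tail} with $R_0=0$ gives $\inf_R\bar\pi(R)>0$, which is impossible for a probability measure.

Now let $0\le k<1$. In this proof, constants may depend on $\alpha$ and $d$. Take $R\ge4\|\theta_0\|$ so large that $a'+na'(R/4)^{k-1}\le R/4$. Suppose that $\|\theta_n\|>R$, and let $j<n$ be the last index with $\|\theta_j\|\le R/4$. From time $j$ to time $n$, the gradients move the iterate by at most $R/4$. Hence $\|\sum_{i=j}^{n-1}w_i(\theta_i)\|\ge R/2$.

Each coordinate of $w_i(\theta_i)$ has conditional moment generating function at most $e^{C\lambda^2}$ for $|\lambda|\le c$. Chernoff's bound and a union bound over $j$ and the coordinates give
\[
\PP(\|\theta_n\|>R)\le2dn\exp\big(-c\min\{R^2/n,R\}\big).
\]
Testing against the $1$-Lipschitz function $\min\{1,(\|\theta\|-R)^+\}$,
\[
W_1(\law(\theta_n),\pi)\ge\bar\pi(R+1)-2dn\exp\big(-c\min\{R^2/n,R\}\big).
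\]
For $k>0$, take $R=\kappa n^{1/(2-k)}$. For large $n$, Lemma~\ref{lem:tail} bounds the first term below by $\exp(-C\kappa^kn^{k/(2-k)})$, and the second term is $2dn\exp(-c\kappa^2n^{k/(2-k)})$. For $k=0$, take $R=\kappa\sqrt{n\log n}$. For large $n$, the first term is at least $n^{-C}$ and the second is $2dn^{1-c\kappa^2}$.

In both cases $c$ and $C$ do not depend on $\kappa$. For a large fixed $\kappa$ and all large $n$, the radius $R$ is admissible and the second term is at most half of the first. \qed

\section{Proof of Theorem \ref{thm:clt}}\label{app:clt}

Write $\pi=\pi_\alpha$.

\paragraph{Moment Bounds.} By \eqref{eq:statmom}, $\E_\pi\|\theta\|^\ell<\infty$. For $\|\theta\|\le R_1$, Assumption~\ref{a:tail} gives $\langle\theta,\nabla f(\theta)\rangle\ge c\|\theta\|^2$. So \eqref{eq:T} implies $\|T\theta\|^\ell\le(1-c\alpha\one\{\|\theta\|\le R_1\})\|\theta\|^\ell$. By \eqref{eq:taylor} and stationarity,
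\[
\E_\pi\|\theta\|^\ell\le\E_\pi[\|\theta\|^\ell;\|\theta\|>R_1]+C\alpha\,\E_\pi\|\theta\|^{\ell-2}+C\alpha^{\ell-1}.
\]
Young's inequality gives $C\alpha\|\theta\|^{\ell-2}\le\frac12\|\theta\|^\ell+C'\alpha^{\ell/2}$. The claim follows from \eqref{eq:statmom} and $p-1\ge\ell-1\ge\ell/2$.

\paragraph{Central Limit Theorem.} We use the following theorem of Dedecker and Rio \cite{DR}. Consider a stationary ergodic Markov chain with kernel $P$ and law $\pi$, and a centered $g\in L^2(\pi)$ such that $\sum_ngP^ng$ converges in $L^1(\pi)$. Then $n^{-1/2}\sum_{j<n}g(\theta_j')\Rightarrow\mathcal N(0,\sigma^2(g))$, where $\sigma^2(g)=\pi(g^2)+2\sum_{n\ge1}\pi(gP^ng)$. Our stationary chain is ergodic because $\pi$ is unique.

We may assume that $g$ is $1$-Lipschitz and $\pi(g)=0$. In this paragraph, constants may depend on $\alpha$. Let $\omega_n(x)=\E\|\theta_n-\theta_n'\|$ under the coupling of Appendix~\ref{app:main} with $\theta_0=x$, and put $X=1+\|x\|$. Proposition~\ref{prop:heavy} with $y_*=y_1$ and \eqref{eq:sum} give $\E\|\theta_n\|^p\le\E Y_n^s\le C(X^p+n)$.

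Choose $n_0$ so that $z\ge4y_1$ for $n\ge n_0$. For $n\le n_0+X^m$, the last bound gives $\omega_n(x)\le CX$. For larger $n$, \eqref{eq:master} and \eqref{eq:statY} give
\[
\omega_n(x)\le CXe^{-r'\alpha n}+C(X^p+n)\,n^{(1-p)/m}.
\]
Since $p\ge2+2m$, we have $(p-1)/m>2$. Summing over $n$,
\begin{equation}\label{eq:summable}
\sum_{n\ge0}\omega_n(x)\le CX^{1+m}.
\end{equation}
Now $|g(x)|\le CX$ and $|P^ng(x)|\le\omega_n(x)$. Hence $\sum_n\pi(|gP^ng|)\le C\,\E_\pi(1+\|\theta\|)^{2+m}$. This is finite by \eqref{eq:statmom}, because $2+m\le p-m$. So the central limit theorem holds for $(\theta_n')$. By \eqref{eq:summable}, $\sum_{j<n}(g(\theta_j)-g(\theta_j'))$ is bounded in $L^1$. The same limit therefore holds from every $x$.

\paragraph{Bias Characterization.} We follow the argument of \cite{DDB}. Constants may now depend on $f$ and $S$. Let $\ell=\min\{3,p-m\}$, so that $\ell>2$, and let $\Sigma_\alpha=\E_\pi[\theta\theta^\top]$. Stationarity of the first two moments gives
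\begin{equation}\label{eq:bar}
\E_\pi\nabla f(\theta)=0,\qquad \E_\pi\big[\theta\nabla f(\theta)^\top+\nabla f(\theta)\theta^\top\big]=\alpha\,\E_\pi\big[\nabla f(\theta)\nabla f(\theta)^\top+S(\theta)\big].
\end{equation}
The matrix $S(\theta)$ is bounded. It is continuous at $0$, because $w(\theta)\Rightarrow w(0)$ by Assumption~\ref{a:lip} and the variables $\|w(\theta)\|^2$ are uniformly integrable. Also,
\[
\|\nabla f(\theta)-A\theta\|\le C\min\{\|\theta\|,\|\theta\|^2\}\le C\|\theta\|^{\ell-1}.
\]
By part (1), the second identity in \eqref{eq:bar} becomes $A\Sigma_\alpha+\Sigma_\alpha A=\alpha S(0)+o(\alpha)$. Since $A\succeq\mu I_d$, we get $\Sigma_\alpha=\alpha\Sigma+o(\alpha)$.

Let $\mathcal R(\theta)=\nabla f(\theta)-A\theta-\frac12\nabla^3f(0)[\theta\theta^\top]$. This remainder is $o(\|\theta\|^2)$ near $0$ and $O(\|\theta\|^2)$ globally. So, for each $\kappa>0$, we have $\|\mathcal R(\theta)\|\le\kappa\|\theta\|^2+C_\kappa\|\theta\|^\ell$. Part (1) gives $\E_\pi\mathcal R(\theta)=o(\alpha)$, and the first identity in \eqref{eq:bar} yields the expansion.

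Under the additional hypotheses, $\ell=3$, $\|\mathcal R(\theta)\|\le C\|\theta\|^3$ and $\E_\pi\|S(\theta)-S(0)\|=O(\sqrt\alpha)$. Each $o(\alpha)$ above is then $O(\alpha^{3/2})$. \qed

\section{Proof of Theorem \ref{thm:reg}}\label{app:reg}

Constants here depend on $k$ and on the laws of $x$ and $\xi$. The stochastic gradient is $\Gamma(\theta)=l'(x^\top\theta-\xi)\,x$. For $k\in[0,1]$ we have $|l'|\le1$ and $|l''|\le1$.

\paragraph{Verifying Assumptions \ref{a:smooth}, \ref{a:noise} and \ref{a:lip}.} These follow from $\|\Gamma(\theta)\|\le\|x\|$ and $\|\Gamma(\theta)-\Gamma(\theta')\|\le\|x\|^2\|\theta-\theta'\|$. We may take $L=\E\|x\|^2$ and $c_w=2L$.

\paragraph{Verifying Assumption \ref{a:tail}.} As in \cite{MBM}, consider the smoothed score $\bar l(u)=\E\,l'(u-\xi)$, which is odd and continuously differentiable. We have $\nabla f(\theta)=\E[\bar l(x^\top\theta)x]$, so $\nabla f(0)=0$. Represent $\xi$ as uniform on $[-V,V]$, given a random $V\ge0$. Then
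\[
\bar l(u)=\E\,\frac{l(u+V)-l(u-V)}{2V},\qquad \bar l'(0)=\E\,\frac{l'(V)}{V}>0,
\]
where the quotients are read as limits at $V=0$. The first quotient is positive for $u>0$, because $l$ is even and increasing in $|u|$.

Choose $v_0\ge1$ with $\PP(V\le v_0)\ge1/2$. For $u\ge2v_0$, we get $\bar l(u)\ge\frac12\min_{[u/2,2u]}l'\ge cu^{k-1}$. Together these facts give $u\bar l(u)\ge c\min\{u^2,|u|^k\}$ for all $u$. Therefore
\[
\langle\theta,\nabla f(\theta)\rangle\ge c\min\{\|\theta\|^2,\|\theta\|^k\}\inf_{\|v\|=1}\E\min\{(x^\top v)^2,|x^\top v|^k\}.
\]
The infimum is positive by compactness, since $\E[xx^\top]\succ0$. As $\nabla f$ is bounded, Assumption~\ref{a:tail} holds for every $\Delta\in(0,1]$, with suitable $\mu$, $a$ and $b$.

\paragraph{Verifying Assumption \ref{a:contr}.} The Hessian $\nabla^2f(\theta)=\E[\bar l'(x^\top\theta)xx^\top]$ is continuous, and it is positive definite at $0$. Choose $\Delta\in(0,1]$ and $r>0$ so that $\nabla^2f\succeq2rI_d$ on the ball of radius $\Delta$. For $\theta$ and $\theta'$ in this ball, $\Gamma(\theta)-\Gamma(\theta')=B(\theta-\theta')$, where $B$ is the average of the Jacobian of $\Gamma$ along the segment joining them. We have $\|B\|\le\|x\|^2$ and $\E B\succeq2rI_d$. For every unit vector $v$,
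\[
\|v-\alpha Bv\|\le1-\alpha v^\top Bv+\alpha\min\{\alpha\|x\|^4/2,\ 2\|x\|^2\}.
\]
By dominated convergence, the minimum has expectation at most $r$ for all sufficiently small $\alpha$. Using the same sample at $\theta$ and at $\theta'$ then gives the contraction factor $1-\alpha r$. \qed

\end{document}
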